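# Shape-Competitive Distribution Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural distribution estimators exploit the order of the alphabet, while competitive estimators exploit the number of times each symbol appears. We construct an estimator that exploits both at once. It competes with a genie who knows the distribution and, among the symbols of each multiplicity, may assign probabilities by a different monotone function of their position.

For a known order on $k$ symbols, KL loss, and a Poisson sample of mean $n$, the excess risk on every distribution is $\tilde O(n^{-1/2})$ if the genie chooses its functions after seeing the sample, and $\tilde O(n^{-2/3})$ if it fixes them beforehand. Up to the hidden powers of $\log(nk)$, these equal the optimal large-alphabet rates against genies that ignore the order.

We also determine the optimal excess risk, up to such factors, for functions with $t$ monotone pieces, for a genie who knows the probability multiset in each of $t$ unknown intervals, and for sums of $t\ge2$ unimodal functions. In the last case the two exponents drop to $2/5$ and $1/2$. One estimator attains all these rates without knowing $t$. It also competes with piecewise low-degree polynomials with leading constant one, and runs in time near-linear in $n+k$.

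## 1. Introduction

Large alphabets often come with an order. Words can be ranked by their frequency in another corpus, and binned measurements by their value. The order usually says something about the probabilities, but rarely enough to make them monotone. This paper asks how well an estimator can combine such an order with the sample when nothing is assumed about the distribution.

### 1.1. Distribution Estimation

Let $\Delta_k$ be the set of distributions on the ordered alphabet $[k]=\{1,\ldots,k\}$, and let $n,k\ge2$. We use Poisson sampling: the sample $X$ consists of $\mathrm{Poi}(n)$ independent draws from an unknown $p\in\Delta_k$. The *multiplicity* $N_x$ of symbol $x$ is then Poisson with mean $\lambda_x:=np_x$, independently across symbols.

For nonnegative numbers and vectors, define
$$\ell(y,u):=y\log\frac yu-y+u,\qquad D(p\|q):=\sum_x\ell(p_x,q_x).$$
When $q$ is a distribution, $D$ is the KL-divergence, and normalizing $q$ never increases it. We will use
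$$(\sqrt y-\sqrt u)^2\le\ell(y,u)\le(y-u)^2/u.$$
The *risk* of an estimator $\hat p$ is $r_n(p,\hat p):=\mathbb E\,D(p\|\hat p(X))$. Throughout, $\tilde O$ hides an absolute constant and a fixed power of $\log(nk)$.

### 1.2. Previous Works

The min-max risk over $\Delta_k$ is of order $k/n$ for large $n$ (Braess & Sauer, 2004). Two frameworks give useful guarantees when $k$ is large.

#### STRUCTURAL

The first assumes that $p$ has a simple shape. A monotone distribution can be learned to $\ell_1$ error $\tilde O(n^{-1/3})$, and this exponent is optimal (Grenander, 1956; Birgé, 1987). It corresponds to $n^{-2/3}$ on the KL scale. Piecewise-polynomial approximation extends the approach to mixtures of unimodal or log-concave distributions (Chan et al., 2014), in near-linear time (Acharya et al., 2017).

**Drawbacks.** These guarantees include the error of the best structured approximation. If the probabilities fluctuate irregularly around a trend, that error is large even when the multiplicities reveal the fluctuations.

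#### COMPETITIVE

The second framework leaves $p$ arbitrary and compares the estimator with a genie (Orlitsky & Suresh, 2015).

The *natural genie* knows $p$ but must give equal probabilities to symbols of equal multiplicity. For large alphabets, the optimal excess risk over it is $n^{-1/2}$ up to logarithmic factors (Acharya et al., 2013; Orlitsky & Suresh, 2015). The *multiset genie* knows $p$ up to a permutation. Han et al. (2025) showed that the optimal rate against it is $n^{-2/3}$, matching a lower bound of Orlitsky & Suresh. Valiant & Valiant (2016) studied the $\ell_1$ analogue.

Hao & Orlitsky (2019) asked for an estimator that is both competitive and structural. They bounded the excess loss over the natural genie by $\tilde O(D_\Phi/n)$, where $D_\Phi$ counts the distinct positive multiplicities, and showed that $D_\Phi$ is small for many structured families. Their question is our starting point.

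**Drawbacks.** In their result, structure reduces the excess loss, but the genie still ignores the order. If $p$ is uniform on the first $n^2$ of $n^3$ symbols, the natural genie has risk $\Omega(\log n)$, although $p$ is a two-piece histogram.

Other work on combining counts with additional information includes stacking the empirical and Grenander estimators (Pastukhov, 2021), Gaussian empirical Bayes with covariates (Ignatiadis & Wager, 2019), and estimation with side information about $p$ (Balasundaram & Thangaraj, 2026). To our knowledge, these works do not treat the genies defined below.

## 2. New Results

Choosing between a structural and a competitive estimator does not answer the question, since a single distribution can defeat both (Section 4.3). We therefore give the genie both abilities.

### 2.1. Definitions

**Rules.** A *rule* is a sequence $f=(f_0,f_1,\ldots)$ of functions $f_\mu:[k]\to[0,\infty)$. Its estimate is the vector
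$$f[X]:=\big(f_{N_x}(x)\big)_{x\in[k]}.$$
Let $\mathrm{pc}(f_\mu)$ be the number of maximal intervals on which $f_\mu$ is constant. Let $\Phi_\mu$ be the number of symbols of multiplicity $\mu$, and let $M_\mu$ be their total probability.

**Shapes.** Let $\mathcal M_t$ consist of the nonnegative functions that are monotone on each of at most $t$ intervals partitioning $[k]$. Let $\mathcal U_t$ consist of the sums of $t$ nonnegative unimodal functions. Then $\mathcal M_t\subseteq\mathcal U_t$.

**Genies.** For a shape class $\mathcal F$, an $\mathcal F$-rule is one with every $f_\mu\in\mathcal F$. The breakpoints and directions may differ from one multiplicity to the next. Taking infima over $\mathcal F$-rules, define
$$r_n^{\rm nat}(p,\mathcal F):=\mathbb E\inf_fD(p\|f[X]),\qquad r_n^{\rm sep}(p,\mathcal F):=\inf_f\mathbb E\,D(p\|f[X]).$$

The *natural $\mathcal F$-genie* chooses its rule knowing both $p$ and $X$. For constant functions it is the usual natural genie. For $\mathcal M_1$, it is at least as good as every estimator that never prefers the later of two symbols with equal multiplicity.

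The *separable $\mathcal F$-genie* knows $p$ but fixes its rule before sampling. For constant functions it is the separable oracle of compound decision theory. As in the analysis of Han et al. (2025), its output is not renormalized. Both genies have zero risk when $p\in\mathcal F$.

Finally, the *$t$-interval multiset genie* knows a partition of $[k]$ into at most $t$ intervals, and the multiset of probabilities in each. Its risk is
$$r_n^{\rm set}(p,t):=\min_{\text{partitions}}\ \inf_{\hat p}\ \max_{p'}\ r_n(p',\hat p),$$
where $p'$ ranges over the rearrangements of $p$ within the intervals. Our estimator is not told the partition.

### 2.2. Main Results

**Theorem 1.** *There is a deterministic estimator $\hat p^*$, depending only on $n$ and $k$ and computable in $\tilde O(n+k)$ expected arithmetic operations, such that for every $p\in\Delta_k$, under Poisson sampling:*

*(a) With probability at least $1-(nk)^{-8}$, all rules $f$ simultaneously satisfy*
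$$D(p\|\hat p^*(X))\le D(p\|f[X])+\tilde O\Big(\frac1n\sum_{\mu\ge0}\min\{\mathrm{pc}(f_\mu),\Phi_\mu\}\Big).$$

*(b) Every fixed rule $f$ satisfies*
$$r_n(p,\hat p^*)\le\mathbb E\,D(p\|f[X])+\tilde O\Big(\frac1n\sum_{\mu\ge0}\min\Big\{\frac{\mathrm{pc}(f_\mu)}{\sqrt{\mu+1}},\mathbb E\Phi_\mu\Big\}\Big).$$

*(c) Every nonnegative $q$ that is a polynomial of degree at most $\log(nk)$ on each of $t$ intervals partitioning $[k]$ satisfies*
$$r_n(p,\hat p^*)\le D(p\|q)+\tilde O(t/n).$$

*Part (a) also holds for samples of fixed size $n$.*

In (b), a piece used at multiplicity $\mu$ costs about $1/(n\sqrt{\mu+1})$. For large $\mu$ this is far below the $1/n$ that a description-length argument charges per bit. This saving yields the optimal rates for the separable and multiset genies in the next theorem.

**Theorem 2.** *Let $1\le t\le n$, and let $r_n^\circ(p)$ and $\beta$ be given by any row of the table.*

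| Genie's risk $r_n^\circ(p)$ | Exponent $\beta$ |
|---|---|
| $r_n^{\rm set}(p,t)$ | $2/3$ |
| $r_n^{\rm sep}(p,\mathcal M_t)$ | $2/3$ |
| $r_n^{\rm nat}(p,\mathcal M_t)$ | $1/2$ |
| $r_n^{\rm sep}(p,\mathcal U_t)$, $t\ge2$ | $1/2$ |
| $r_n^{\rm nat}(p,\mathcal U_t)$, $t\ge2$ | $2/5$ |

*Under Poisson sampling, every $p\in\Delta_k$ satisfies*
$$r_n(p,\hat p^*)-r_n^\circ(p)\le\tilde O\big(\min\{k/n,\ (t/n)^\beta\}\big).$$
*Conversely, there are absolute constants $c,n_0>0$ such that for $n\ge n_0$ and $2\le k\le2^n$, every estimator $\hat p$ satisfies*
$$\sup_{p\in\Delta_k}\big(r_n(p,\hat p)-r_n^\circ(p)\big)\ge c\min\Big\{\frac kn,\ \frac{(t/n)^\beta}{\log^2n}\Big\}.$$

**A ranking is free.** With $t=1$, the rates for monotone rules are those already known for genies that ignore the order. The rate $n^{-2/3}$ is also that of learning a distribution promised to be monotone. Thus, up to logarithmic factors, combining the two frameworks is no harder than the harder of the two alone.

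**Mixtures are not free.** As classes of distributions, $\mathcal M_1$ and $\mathcal U_2$ are both learnable at rate $n^{-2/3}$ (Corollary 3). As classes of shapes available to a genie, they have different exponents.

**The costs in Theorem 1 are sharp.** The cost of a piece in (a) or (b) cannot be lowered by any power of $\mu+1$. Otherwise the calculation in Section 3.2 would contradict the lower bounds for $\mathcal U_2$.

**Outline.** Section 3 derives Theorem 2, and Section 4 gives stronger bounds for simple instances. Section 5 defines the estimator. The appendix proves Theorem 1, using only Lemma 1 from the intervening sections.

## 3. Global Competitiveness

### 3.1. Clipping and Rounding

Let $L:=\lceil C_0\log(nk)\rceil$ and $\tau:=(nk)^{-2}$, where $C_0$ is a sufficiently large absolute constant. In particular, $L$ exceeds the absolute constants below, and each fixed polynomial in $n,k,L$ that we encounter is at most $e^{L/20}$.

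Call $(\lambda,\mu)$ *compatible* if $|\sqrt\lambda-\sqrt\mu|\le\sqrt L$, and call symbol $x$ compatible if $(\lambda_x,N_x)$ is. Define
$$S_\mu:=\big[\max\{\sqrt\mu-\sqrt L,\sqrt\tau\},\ \sqrt\mu+\sqrt L\big],$$
and let $[u]_\mu$ be the point of $\{s^2:s\in S_\mu\}$ nearest to $u$. For $N\sim\mathrm{Poi}(\lambda)$, the Chernoff bound gives
$$\Pr\big(|\sqrt N-\sqrt\lambda|\ge z\big)\le2e^{-z^2}.\tag{1}$$
Hence all symbols are compatible except with probability $2ke^{-L}$.

**Lemma 1.** *If $(\lambda,\mu)$ is compatible and $u\ge0$, then*
$$\ell(\lambda,[u]_\mu)\le\min\{\ell(\lambda,u)+\tau,\ L^3\}.$$
*Moreover, for any sample-dependent $u_x$, an event of probability $O((nk)^{-8})$ contributes $O(L)$ to $\mathbb E\sum_x\ell(\lambda_x,[u_x]_{N_x})$.*

*Proof.* Clipping either moves $u$ toward $\lambda$, which lowers the loss, or raises it to $\tau$, which adds at most $\tau$.

If $\mu\ge4L$, the inequality $\ell(y,u)\le(y-u)^2/u$ bounds the clipped loss by $O(L)$. Otherwise both arguments are at most $9L$, and the loss is at most $9L+9L\log(9L/\tau)\le L^3$.

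The sum in the last claim is always at most $nL+2kL+2\sum_xN_x$, so the claim follows by Cauchy–Schwarz. ∎

For a positive function $g$, let $V(g):=\sum_{x<k}|\log g(x+1)-\log g(x)|$. The next lemma converts variation into pieces, with an error that is quadratic whatever $p$ is. Baby & Wang (2021) obtained an analogous passage from interval guarantees to bounded variation in online learning.

**Lemma 2.** *For positive $g$ and $0<\varepsilon\le1$, there is a random function $g'$ such that, for all $x$ and all $y\ge0$,*
$$\mathbb E\,\mathrm{pc}(g')\le1+2V(g)/\varepsilon,\qquad\mathbb E\,\ell(y,g'(x))\le\ell(y,g(x))+\varepsilon^2y.$$

*Proof.* Let $\psi$ be the piecewise-linear function with $\psi((1+\varepsilon)^j)=j$ for all integers $j$. Draw a single $U$ uniformly from $[0,1)$ and put
$$g'(x):=(1+\varepsilon)^{\lfloor\psi(g(x))+U\rfloor}.$$
A break between $x$ and $x+1$ has probability at most $|\psi(g(x+1))-\psi(g(x))|$. Since $u\psi'(u)\le2/\varepsilon$, the first bound follows.

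The variable $d=g'(x)/g(x)-1$ has mean zero, is at least $-1/2$, and satisfies $|d|\le\varepsilon$. The second bound follows from $\log(1+d)\ge d-d^2$. ∎

The two shape classes behave differently under clipping:
$$V([g]_\mu)=\begin{cases}\tilde O\big(t/\sqrt{\mu+1}\big),&g\in\mathcal M_t,\\ \tilde O(t),&g\in\mathcal U_t.\end{cases}\tag{2}$$
To see this, write $[u_-,u_+]$ for the clipping range, so that $\log(u_+/u_-)=\tilde O(1/\sqrt{\mu+1})$. Each monotone piece, and each jump between pieces, crosses this range at most once.

For a sum of unimodal functions $g_i$, cap each at $u_+$, which leaves the clipped sum unchanged. Then pass from $x$ to $x+1$ one summand at a time. Changing $g_i$ changes $\log[g]_\mu$ by at most twice the change in $\log(u_-+g_i)$, whose total variation is $O(L)$.

### 3.2. Upper Bounds

Theorem 1(b) with $f_\mu=p$ gives $r_n(p,\hat p^*)=\tilde O(k/n)$. It remains to prove the bound $(t/n)^\beta$.

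**Shape genies.** Take an $\mathcal F$-rule and replace $f_\mu$ by $[nf_\mu]_\mu/n$. By Lemma 1, this adds $\tilde O(1/n)$ to the expected loss, even if the rule depends on the sample. The same lemma covers the failure event of Theorem 1(a).

Fix $1\le m\le n$. For each $\mu<m$, round $f_\mu$ by Lemma 2 with $\varepsilon=m^{-1/2}$. On average this adds at most $1/m$ to the loss. For larger multiplicities, use $\sum_{\mu\ge m}\mathbb E\Phi_\mu\le n/m$.

Apply Theorem 1 and average over the rounding. The excess risk is at most
$$\tilde O\Big(\frac1m+\frac1n\sum_{\mu<m}P_\mu\big(1+V_\mu\sqrt m\big)\Big).$$
Here $V_\mu$ is the bound in (2), and $P_\mu$ is $1$ for the natural genie and $(\mu+1)^{-1/2}$ for the separable one.

In the last four rows of the table, $P_\mu V_\mu=\tilde O(t(\mu+1)^{-a})$ with $a=1,\frac12,\frac12,0$ respectively. In each case $1/\beta=\frac52-a$. The bound becomes
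$$\tilde O\Big(\frac1m+\frac{t\,m^{3/2-a}}n+\frac1n\sum_{\mu<m}P_\mu\Big).$$
Choose $m=(n/t)^\beta$, which equates the first two terms. The third is $O(1/m)$, because $m\le n^{1/2}$ for the natural genies and $m\le n^{2/3}$ for the separable ones. This proves the four bounds.

**Multiset genie.** Only this row needs the following result.

**Lemma 3** (Han et al., 2025, Section 1.5). *Let $p'$ be a uniformly random permutation of a fixed distribution in $\Delta_k$. Let $N_1,\ldots,N_k$ be the multiplicities in a Poisson sample from $p'$ of mean $m\ge2$. Put $q_x=\mathbb E[p'_x\mid N_1,\ldots,N_k]$ and $q'_x=\mathbb E[p'_x\mid N_x]$. Then*
$$\mathbb E\,D(q\|q')\le m^{-2/3}\,\mathrm{polylog}(mk).$$

Fix the genie's partition and permute $p$ uniformly and independently within each interval. The genie's risk is at least the Bayes risk, which is attained by the posterior mean. The intervals remain independent under Poisson sampling.

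The rule $f_\mu(x)=\mathbb E[p'_x\mid N_x=\mu]$ is constant on each interval. It is therefore an $\mathcal M_t$-rule, and its risk is the same for all rearrangements. That risk exceeds the Bayes risk by the expected divergence from the posterior mean to $f[X]$.

An interval $I$ with $m_I:=np(I)\ge2$ contributes $\tilde O(m_I^{1/3}/n)$ to this divergence, by Lemma 3. If $m_I<2$, the same bound holds, because $f$ does at least as well as spreading $p(I)$ uniformly, which costs at most $p(I)\log k$. By concavity, $\sum_Im_I^{1/3}\le t^{2/3}n^{1/3}$. Hence
$$r_n^{\rm sep}(p,\mathcal M_t)\le r_n^{\rm set}(p,t)+\tilde O\big((t/n)^{2/3}\big),$$
and the first row follows from the second.

### 3.3. Lower Bounds

One construction serves all five rows. It hides $K/2$ signs that the sample cannot reveal but the genie can use. Asymptotic notation here is as $n\to\infty$, uniformly in $k$ and $t$.

**Construction.** Let $K$ be the largest even integer not exceeding $\min\{k,\ n(t/n)^\beta/\log^2n\}$. Put
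$$m:=n/K,\qquad J:=\Big\lfloor\tfrac1{100}\sqrt{m/\log n}\Big\rfloor.$$
For large $n$ we have $K,J\ge2$. Give symbol $x\le K$ the *level*
$$a_x:=c'\Big(1+\frac{x\bmod J}J\Big),$$
where $c'\in[m/2,m]$ makes the levels sum to $n$. For signs $\sigma\in\{\pm1\}^{K/2}$, set
$$\lambda_{2i-1}=a_{2i-1}+\sigma_i\sqrt m,\qquad\lambda_{2i}=a_{2i}-\sigma_i\sqrt m,$$
and $\lambda_x=0$ for $x>K$. Then $p=\lambda/n$ is a distribution, and the positive means lie in $[m/3,3m]$.

Distinct levels differ by at least $50\sqrt{m\log n}$. So except with probability $n^{-9}$, each $N_x$ with $x\le K$ is positive and closest to its own level. Call this the *good event*.

Each level contains at most $\lceil K/J\rceil$ symbols. Since $m^{1/\beta}\ge(n/t)\log^3n$,
$$K/J=O\big(n\sqrt{\log n}/m^{3/2}\big)=o\big(t\,m^{1/\beta-3/2}\big).\tag{3}$$

**Every estimator has average risk $\Omega(K/n)$.** Flipping $\sigma_i$ changes the law of the sample by KL-divergence at most $24$, so the two laws have overlap bounded below by a constant. The flip also changes $\sqrt{p_{2i}}$ by at least $1/(2\sqrt n)$. Averaged over $\sigma$, every estimator therefore has
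$$\mathbb E\big(\sqrt{p_{2i}}-\sqrt{\hat p_{2i}}\big)^2=\Omega(1/n).$$
Summing over $i$ proves the claim. It remains to show that each genie has risk $o(K/n)$ for every $\sigma$.

**What one shape can fit.** Put $b=t$ for $\mathcal M_t$, and $b=\lfloor t/2\rfloor\lfloor\sqrt m/6\rfloor$ for $\mathcal U_t$. Given at most $b$ symbols of one level $a$, some function in the class equals $\lambda_x$ on those symbols and takes only the values $a\pm\sqrt m$.

For $\mathcal M_t$, use a step function with one step per symbol. For $\mathcal U_t$, split that step function into at most $\lfloor t/2\rfloor$ intervals with at most $\sqrt m/6$ steps each. On each interval its variation is at most $m/3$, which is at most its minimum. It is therefore the sum of its cumulative upward variation and a nonnegative nonincreasing function.

**Separable genies.** By (3), $\lceil K/J\rceil\le b$. For $\mu\ge1$, let $nf_\mu$ fit the entire level closest to $\mu$. Let $nf_0=m\mathbf 1_{[K]}$. The loss is zero on the good event and $O(1)$ always.

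**Natural genies.** Now (3) gives $K/J=o(b\sqrt m)$. Use the same $f_0$. On the good event, each class of positive multiplicity lies within one level. Fit the class exactly if it has at most $b$ symbols. Otherwise use its level, at cost $O(1/n)$ per symbol.

A Poisson variable with mean at least $m/3$ has point probabilities $O(m^{-1/2})$. So for a given symbol, the expected number of others with the same level and multiplicity is $O(K/(J\sqrt m))=o(b)$. By Markov's inequality, the expected number of symbols not fitted is $o(K)$. Off the good event, the uniform distribution on $[K]$ has loss $O(1)$.

**Multiset genie.** Partition $[K]$ into consecutive blocks of at most $J$ symbols, and extend the last block to $k$. By (3), $t$ blocks suffice. No block contains two symbols of the same level.

In each block, the genie matches the positive multiplicities to the known positive probabilities by closest level. If some matching is not a bijection, it outputs the uniform distribution. Under every rearrangement, the loss is zero on the good event and $O(\log k)=O(n)$ otherwise.

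This completes the proof of Theorem 2. ∎

## 4. Local Competitiveness

Theorem 1 gives smaller bounds when the sample or the distribution is simple.

### 4.1. Bounds Determined by the Sample

Taking constant functions in part (a) recovers the guarantee of Hao & Orlitsky (2019), with logarithmic factors that now also involve $k$.

**Corollary 1.** *With probability at least $1-(nk)^{-8}$, the excess loss of $\hat p^*$ over the natural genie is $\tilde O((1+D_\Phi)/n)$.*

Against the stronger monotone genie, each multiplicity is charged the cube root of the number of symbols that have it.

**Corollary 2.** *With probability at least $1-2(nk)^{-8}$, the excess loss of $\hat p^*$ over the natural $\mathcal M_1$-genie is*
$$\tilde O\Big(\frac1n\Big(1+\sum_{\mu\ge1}\Phi_\mu^{1/3}\Big)\Big).$$

*Proof.* Suppose all symbols are compatible, and clip the rule. For $\mu\ge1$ with $\Phi_\mu>0$, we have $nM_\mu=\tilde O(\mu\Phi_\mu)$. Round $f_\mu$ with $\varepsilon=\mu^{-1/2}\Phi_\mu^{-1/3}$. By (2), this gives on average $\tilde O(\Phi_\mu^{1/3})$ pieces and adds $\tilde O(\Phi_\mu^{1/3}/n)$ to the loss.

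For $\mu=0$, the choice $\varepsilon=(1+nM_0)^{-1/3}$ costs $\tilde O((1+nM_0)^{1/3}/n)$ in total. When all symbols are compatible,
$$nM_0=\sum_{x:\lambda_x\le L}\lambda_x\mathbf 1_{N_x=0}.$$
The right side has independent terms in $[0,L]$ and mean at most $\mathbb E\Phi_1$. Chernoff bounds for this sum and for $\Phi_1$ give $nM_0=O(\Phi_1+L^2)$, except with probability $2e^{-L}$. Now apply part (a). ∎

### 4.2. Structured Distributions

For the classical families, we bound the total risk.

**Corollary 3.** *For $t\le n$ and every $p\in\Delta_k$,*
$$r_n(p,\hat p^*)\le\inf_{q\in\mathcal U_t\cap\Delta_k}D(p\|q)+\tilde O\big((t/n)^{2/3}\big).$$

*Proof.* As in (2), $V(q+\tau)=O(tL)$. Round $q+\tau$ with $\varepsilon=(t/n)^{1/3}$ and apply part (c). ∎

For $p\in\mathcal U_t$, Pinsker's inequality then gives the familiar $\ell_1$ rate $\tilde O((t/n)^{1/3})$.

**Corollary 4.** *If $p$ is a mixture of $t\le n$ log-concave distributions, each supported on an interval, then $r_n(p,\hat p^*)=\tilde O((t/n)^{4/5})$.*

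*Proof.* Let $\varepsilon=(t/n)^{2/5}$. Restrict each component $\pi$ to the interval where $\pi\ge\tau$. Cut this interval at the mode and wherever $\log\pi$ crosses a multiple of $\sqrt\varepsilon$. Also cut it wherever the absolute increment of $\log\pi$ crosses a point $(\varepsilon/k)(1+\sqrt\varepsilon)^j$ with $j\ge0$. This creates $O(L/\sqrt\varepsilon)$ pieces.

On each piece, $\log\pi$ varies by at most $\sqrt\varepsilon$ and is within $\varepsilon$ of its chord. Hence $\pi$ is within a factor $e^{O(\varepsilon)}$ of its own chord. Mix these chord approximations and add $\tau$. The result $q$ has $O(tL/\sqrt\varepsilon)$ linear pieces, and
$$D(p\|q)\le\sum_x(p_x-q_x)^2/q_x=O(\varepsilon^2+k\tau).$$
Apply part (c). ∎

### 4.3. A Distribution That Needs Both Frameworks

Let $n$ be large, $k=n^3$, and $m=\lfloor n/\log^2n\rfloor$. Spread half the probability uniformly over the first $n^2$ symbols. Divide the rest equally among $m$ equally spaced *spikes* in the upper half of the alphabet.

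The natural genie has risk $\Omega(\log n)$. It can give only $O(1/n)$ total probability to the unseen symbols of the initial block, which hold nearly half the mass.

Every distribution $q\in\mathcal M_t$ with $t\le m/2$ also has loss $\Omega(\log n)$. In each monotone piece, all spikes but one border a gap of length at least $n^2$ on which $q$ is no smaller. These spikes have $p$-mass at least $1/4$ and $q$-mass at most $n^{-2}$.

Now consider the rule with $f_\mu=\tau+\mathbf 1_{[n^2]}/(2n^2)$ for $\mu\le\frac14\log^2n$, and $f_\mu=1/(2m)$ otherwise. The threshold misclassifies some symbol with probability $e^{-\Omega(\log^2n)}$, and every $f_\mu$ has at most two pieces. Theorem 1(b) gives $r_n(p,\hat p^*)=\tilde O(1/n)$.

## 5. The Estimator

**Intuition.** We scan the alphabet from left to right. Before reading $N_x$, we decide what to output for each value it might take. The decision is then independent of $N_x$, as in sequential compound estimation (Samuel, 1965).

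Suppose we will estimate $\lambda_x$ by $s^2$ if $N_x=\mu$. The expected loss of this decision has derivative
$$2\Pr(N_x=\mu)\,(s-\lambda_x/s).$$
For small $\mu$, the Good–Turing identity (Good, 1953) estimates this derivative without bias. For large $\mu$, we reduce the variance by combining nearby multiplicities, an idea of Acharya et al. (2013) also used by Hao & Orlitsky (2019). The key step, Lemma 5, shows that these estimates support a learning rate proportional to $\sqrt{\mu+1}$.

The estimates drive standard online-learning tools. We use experts that are awake on intervals (Freund et al., 1997; Hazan & Seshadhri, 2009), multiplicative updates with expert-dependent rates (Cesa-Bianchi et al., 2007; Gaillard et al., 2014), and Newton-type steps (Azoury & Warmuth, 2001; Hazan et al., 2007).

**Details.** Set
$$\eta:=L^{-20},\qquad\eta_\mu:=\eta\sqrt{\mu+1},\qquad\bar\mu:=2(n+L).$$
A compatible symbol has $N_x\le\bar\mu$. Call $\mu$ *small* if $\mu<L^8$, and *large* otherwise.

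*Derivative estimates.* For small $\mu$, let $h_\mu:=1$ and
$$\gamma_\mu(s,j):=2s\,\mathbf 1_{j=\mu}-\frac{2(\mu+1)}s\,\mathbf 1_{j=\mu+1}.$$
For large $\mu$, let $h=h_\mu:=\lfloor\sqrt\mu/L\rfloor$. Let $\kappa_0,\kappa_1$ be the unique polynomials of degree at most $L$ such that every polynomial $P$ of degree at most $L$ satisfies
$$\sum_{i=0}^h\kappa_0(i)P(i)=P(0),\qquad\sum_{i=0}^h\kappa_1(i)P(i)=P(1)-P(0).\tag{4}$$
With $c_i:=\mu^i\mu!/(\mu+i)!$, define
$$\gamma_\mu(s,\mu+i):=\frac2{s\,c_i}\Big((s^2-\mu)\kappa_0(i)-\mu\,\kappa_1(i)\Big),\qquad0\le i\le h.$$
Set $\gamma_\mu(s,j):=0$ for all other $j$.

*Local experts.* A dyadic interval is a nonempty set $[k]\cap(i2^j,(i+1)2^j]$. There is one local expert for each dyadic $I$, each $\mu\le\bar\mu$, and each nonempty range $B=S_\mu\cap[2^l,2^{l+1}]$ with $l$ an integer.

This expert is awake at the pairs $(x,\mu)$ with $x\in I$, and its rate is $\eta_\mu$. It starts with $s=\min B$ and $A=\eta_\mu^{-2}$, and proposes its current $s$. After reading $N_x$ for $x\in I$, it computes $\gamma=\gamma_\mu(s,N_x)$ and updates
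$$A\leftarrow A+\gamma^2,\qquad s\leftarrow\text{the point of }B\text{ nearest to }s-\frac\gamma{2\eta_\mu A}.$$

*Polynomial experts.* There is one polynomial expert for each dyadic $I$ and each power of two $a\in[\tau/2,2n]$. It is awake at all $(x,\mu)$ with $x\in I$ and $\mu\le\bar\mu$, and its rate is $\eta/4$.

Let $\phi_x=(1,x/k,\ldots,(x/k)^L)$. The expert holds a vector $\theta$, initially zero, and a matrix $A$, initially $e^{-L^2}$ times the identity. At $x\in I$, for any $\mu\ge0$, let $\theta(\mu)$ minimize
$$\ell\big(\mu,\langle\theta',\phi_x\rangle\big)+\tfrac12\|\theta'-\theta\|_A^2\quad\text{subject to}\quad\langle\theta',\phi_x\rangle\in[a,2a],\tag{5}$$
where $\|y\|_A^2=y^\top Ay$. Put $u_x(\mu)=\langle\theta(\mu),\phi_x\rangle$. The expert proposes $\sqrt{[u_x(\mu)]_\mu}$. After reading $N_x$, it updates
$$\theta\leftarrow\theta(N_x),\qquad A\leftarrow A+\frac{N_x}{4a^2}\phi_x\phi_x^\top.$$

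*Aggregation.* Expert $e$ has rate $\eta_e$ and weight $W_e$, initially $1$. Write $s_{e,x,\mu}$ for its proposal. At symbol $x$, define
$$\hat s_{x,\mu}:=\frac{\sum_e\eta_eW_e\,s_{e,x,\mu}}{\sum_e\eta_eW_e}\in S_\mu,$$
where both sums run over the experts awake at $(x,\mu)$.

Set $\hat u_x:=\hat s_{x,N_x}^2$ if $N_x\le\bar\mu$, and $\hat u_x:=N_x$ otherwise. Then update
$$W_e\leftarrow W_e\Big(1+\eta_e\sum_\mu(\hat s_{x,\mu}-s_{e,x,\mu})\,\gamma_\mu(\hat s_{x,\mu},N_x)\Big),\tag{6}$$
summing over the $\mu$ for which $e$ is awake. Finally, output
$$\hat p^*_x:=\hat u_x\Big/\sum_y\hat u_y.$$

*Running time.* At symbol $x$, only the $O(1+\sqrt{N_x})$ multiplicities with $\mu\le N_x\le\mu+h_\mu$ matter. Each has $O(L^2)$ awake experts, which we create on first use. Problem (5) reduces to a quadratic equation.

The polynomials in (4) depend only on $h$. There are $\tilde O(\sqrt n)$ values of $h$, and each takes $\tilde O(h)$ operations. The $c_i$ come from a table of factorials. The total is $\tilde O(n+k+\sum_xN_x)$.

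## 6. Future Directions

Our logarithmic factors are large and have not been optimized. A practical version would need data-driven learning rates. It would also be useful to prove Theorem 1(b) for a fixed sample size.

Parts (a) and (b) use the dyadic intervals only as a polynomial-size list of sets, which suggests analogous results for taxonomies and word embeddings. The gap between $\mathcal M_1$ and $\mathcal U_2$ raises a broader question: which property of a shape class determines the cost of competing with its genie?

## Appendix. Proof of Theorem 1

### A.1. One Symbol

In this subsection, $N\sim\mathrm{Poi}(\lambda)$ and $w:=\Pr(N=\mu)$. For small $\mu$, the identity $(\mu+1)\Pr(N=\mu+1)=\lambda w$ gives
$$\mathbb E\gamma_\mu(s,N)=2w(s-\lambda/s).$$
For large $\mu$, this holds up to a negligible error.

**Lemma 4.** *Let $\mu$ be large and $s\in S_\mu$. Then $|\gamma_\mu(s,j)|\le L^7/\sqrt{\mu+1}$ for all $j$. If $(\lambda,\mu)$ is compatible, then also*
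$$\Pr(\mu\le N\le\mu+h_\mu)\le\sqrt\mu\,w,\qquad\big|\mathbb E\gamma_\mu(s,N)-2w(s-\lambda/s)\big|\le e^{-L}.$$

*Proof.* Write $h=h_\mu\ge L^3$, and let $\|\cdot\|$ be the maximum norm on $[0,h]$. For $P$ of degree at most $L$, Markov's polynomial inequality gives $\|P'\|\le2L^2\|P\|/h$. Thus $|P|\ge\|P\|/2$ at no fewer than $h/(8L^2)$ integers of $[0,h]$, and
$$\|P\|^2\le\frac{32L^2}h\sum_{i=0}^hP(i)^2.$$
By (4), $\sum_i\kappa_0(i)^2\le\|\kappa_0\|$ and $\sum_i\kappa_1(i)^2\le2L^2\|\kappa_1\|/h$. Therefore
$$\|\kappa_0\|\le32L^2/h,\qquad\|\kappa_1\|\le64L^4/h^2.$$
We also have $1/2\le e^{-h^2/\mu}\le c_i\le1$, $|s^2-\mu|/s\le3\sqrt L$, and $\mu/s\le2\sqrt\mu$. Together these give $|\gamma_\mu|=O(L^6/\sqrt\mu)$, proving the first claim.

Let $y=\lambda/\mu$. Then $\Pr(N=\mu+i)=w\,c_i\,y^i$, and compatibility gives $h|\log y|\le1$. The probability in question is therefore at most $e(h+1)w\le\sqrt\mu\,w$.

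Finally,
$$\mathbb E\gamma_\mu(s,N)=\frac{2w}s\sum_{i=0}^h\big((s^2-\mu)\kappa_0(i)-\mu\kappa_1(i)\big)\,y^i.$$
The degree-$L$ Taylor polynomial $P$ of $i\mapsto e^{i\log y}$ has error at most $e/(L+1)!\le e^{-3L}$ on $[0,h]$. Replacing $y^i$ by $P(i)$ changes the expression by at most $L^7e^{-3L}$.

By (4), the expression then equals $2w(s^2-\mu P(1))/s$. Since $w\le\mu^{-1/2}$, this is within $4e^{-3L}$ of $2w(s-\lambda/s)$. ∎

The next lemma bounds an unobserved loss difference by an observed quantity.

**Lemma 5.** *Let $\lambda\ge0$, $\mu\ge0$, and $s,v\in S_\mu$. Define*
$$R:=\big(\ell(\lambda,s^2)-\ell(\lambda,v^2)\big)\,\mathbf 1\{N=\mu\text{ and }(\lambda,\mu)\text{ is compatible}\},$$
$$Z:=(s-v)\,\gamma_\mu(s,N).$$
*Then $\eta_\mu Z\ge-1/2$, and*
$$\mathbb E\,e^{\eta(R-G)}\le1+e^{-L/2}$$
*in each of the following cases:*

*(i) $G=Z-\eta_\mu Z^2$, provided $1/2\le v/s\le2$;*

*(ii) $G=\eta_\mu^{-1}\log(1+\eta_\mu Z)$.*

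*Proof.* Put $z=v/s$. For large $\mu$, we always have $1/2\le z\le2$ and $|s-v|\le2\sqrt L$. For small $\mu$, we have $s,v\le2L^4$ and
$$Z=2s(s-v)\mathbf 1_{N=\mu}+2(\mu+1)(z-1)\mathbf 1_{N=\mu+1}.\tag{7}$$
With Lemma 4, this shows that $Z\ge-L^{13}/\sqrt{\mu+1}$ always, and that $|Z|\le L^{13}/\sqrt{\mu+1}$ when $1/2\le z\le2$. In particular, $\eta_\mu Z\ge-L^{-7}$ and $G\ge-2L^{13}$.

Suppose first that $(\lambda,\mu)$ is incompatible. Then $R=0$ and $e^{-\eta G}\le2$. Moreover, $G\ne0$ requires $|\sqrt N-\sqrt\mu|\le1$, which by (1) has probability at most $2e^{-(\sqrt L-1)^2}\le e^{-L/2}$. The claim follows.

From now on, assume compatibility and write
$$\delta:=\ell(\lambda,s^2)-\ell(\lambda,v^2)=s^2-v^2+2\lambda\log z.$$

*Case (i).* Let $H:=(s-v)^2+\lambda(z-1)^2$. Direct calculation gives
$$2(s-v)(s-\lambda/s)-\delta=(s-v)^2+2\lambda(z-1-\log z)\ge H/4.$$
We also have
$$\mathbb EZ^2\le\frac{L^{14}wH}{\sqrt{\mu+1}},\qquad\delta^2\le L^9H.$$
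For small $\mu$, these two bounds follow from (7), $\lambda\le4L^8$, and $|\log z|\le2|z-1|$. For large $\mu$, the first follows from Lemma 4. The second holds because $|\xi-\lambda/\xi|\le6\sqrt L$ for all $\xi\in S_\mu$.

Set $Y=R-G$. By Lemma 1, $|\delta|\le L^3$, so $|\eta Y|\le1$. The bounds above yield
$$\mathbb EY\le-\tfrac14wH+L^{-6}wH+2\sqrt L\,e^{-L},$$
$$\mathbb EY^2\le2w\delta^2+8\,\mathbb EZ^2\le L^{15}wH.$$
Hence $\mathbb Ee^{\eta Y}\le1+\eta\,\mathbb EY+\eta^2\,\mathbb EY^2\le1+e^{-L}$.

*Case (ii).* For large $\mu$, this follows from case (i) and $\log(1+y)\ge y-y^2$.

For small $\mu$, put $y=\log z$, $a=2\eta_\mu(\mu+1)$, and $b=2\eta_\mu\lambda$. Then $|y|\le L$ and $a,b\le8L^{-8}$. Since $4\eta_\mu s^2\le1$,
$$1+2\eta_\mu s(s-v)\ge\exp\big(2\eta_\mu s(s-v)-\eta_\mu(s-v)^2\big)=e^{\eta_\mu(s^2-v^2)}.$$
Summing over the two outcomes in (7) gives
$$\mathbb Ee^{\eta_\mu(R-G)}-1\le w\Big(e^{by}-1-\frac{b(z-1)}{1+a(z-1)}\Big).\tag{8}$$
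For $|y|\le L$, we have $z-1\ge y':=y+y^2/(2L)$. The map $u\mapsto u/(1+au)$ is increasing for $u>-1/a$, so
$$\frac{z-1}{1+a(z-1)}\ge y'-2a\,y'^2\ge y+by^2.$$
Because $e^{by}-1\le by+b^2y^2$, the right side of (8) is nonpositive. Since $\eta\le\eta_\mu$, Jensen's inequality gives $\mathbb Ee^{\eta(R-G)}\le1$. ∎

All proposals at $(x,\mu)$, and $\hat s_{x,\mu}$, depend only on $N_1,\ldots,N_{x-1}$. So Lemma 5 applies conditionally at each symbol. For fixed $\mu$ and any interval $I$,
$$\mathbb E\exp\Big(\eta\sum_{x\in I}(R_x-G_x)\Big)\le\exp\big(ke^{-L/2}\big).\tag{9}$$

### A.2. One Interval

For an expert $e$ awake at $(x,\mu)$, let $Z_{e,x,\mu}$ and $G_{e,x,\mu}$ be the quantities of Lemma 5(ii) with $s=\hat s_{x,\mu}$ and $v=s_{e,x,\mu}$.

**Lemma 6.** *The weights remain positive, and every expert satisfies $\sum_{x,\mu}G_{e,x,\mu}\le L/\eta_e$.*

*Proof.* A local expert's weight is multiplied by $1+\eta_\mu Z_{e,x,\mu}=\exp(\eta_eG_{e,x,\mu})$.

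For a polynomial expert, only multiplicities with $\mu\le N_x\le\mu+h_\mu$ contribute. At most two of them are small. At most $1+\sqrt{N_x}/L$ are large, and each of these is at least $N_x/2$. Hence the coefficients $\eta_e/\eta_\mu=1/(4\sqrt{\mu+1})$ sum to at most $1$. The multiplier in (6) is therefore at least $1/2$, and by concavity,
$$\log\Big(1+\sum_\mu\frac{\eta_e}{\eta_\mu}\,\eta_\mu Z_{e,x,\mu}\Big)\ge\eta_e\sum_\mu G_{e,x,\mu}.$$

The definition of $\hat s_{x,\mu}$ gives $\sum_e\eta_eW_eZ_{e,x,\mu}=0$ for each $\mu$. So the total weight always equals the number of experts, which is at most $e^L$. Thus $\log W_e\le L$ at the end, and the lemma follows. ∎

For a dyadic $I$, $\mu\le\bar\mu$, and $v\in S_\mu$, define
$$\mathcal R(I,\mu,v):=\sum_{\substack{x\in I\text{ compatible}\\N_x=\mu}}\big(\ell(\lambda_x,\hat u_x)-\ell(\lambda_x,v^2)\big).$$

**Lemma 7.** *For each such triple, $\mathbb E\,\mathcal R(I,\mu,v)\le L^{22}/\sqrt{\mu+1}$. With probability at least $1-e^{-L/2}$, all symbols are compatible and all triples satisfy $\mathcal R(I,\mu,v)\le L^{22}$.*

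*Proof.* Choose a local expert for $(I,\mu)$ whose range $B$ contains $v$. Split $\mathcal R$ into the estimator's loss minus the expert's, and the expert's loss minus that of $v$.

For the first part, use Lemma 5(ii). By Lemma 6, the corresponding $G_x$ sum to at most $L/\eta_\mu$.

For the second part, use Lemma 5(i), which applies because $s$ and $v$ both lie in $B$. Let $(s,A)$ and $(s',A')$ be the expert's states before and after symbol $x$. Projection onto $B$ does not increase the distance to $v$, so
$$(s'-v)^2\le(s-v)^2-\frac{\gamma(s-v)}{\eta_\mu A'}+\frac{\gamma^2}{4\eta_\mu^2A'^2}.$$
Multiply by $\eta_\mu A'$ and use $A'=A+\gamma^2$. With $Z=\gamma(s-v)$, this gives
$$Z-\eta_\mu Z^2\le\eta_\mu\big(A(s-v)^2-A'(s'-v)^2\big)+\frac1{4\eta_\mu}\log\frac{A'}A.$$
The right side telescopes. Initially $A=\eta_\mu^{-2}$ and $(s-v)^2\le4L$, and $A$ grows by a factor of at most $e^L$ in total. So these $G_x$ sum to at most $5L/\eta_\mu$.

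Apply (9) to each part. Jensen's inequality gives
$$\mathbb E\mathcal R\le\frac{6L}{\eta_\mu}+\frac{2ke^{-L/2}}\eta\le\frac{L^{22}}{\sqrt{\mu+1}},$$
and Markov's inequality gives $\Pr(\mathcal R>8L/\eta)\le4e^{-L}$.

The function $v\mapsto\mathcal R(I,\mu,v)$ is $e^{L/20}$-Lipschitz on $S_\mu$. It therefore suffices to take a union bound over a grid of spacing $e^{-L/20}$, which leaves at most $e^{L/4}$ triples. Adding the probability $2ke^{-L}$ of an incompatible symbol completes the proof. ∎

**Lemma 8.** *Let $g$ be a polynomial of degree at most $L$ with values in $[a,2a]$ on the dyadic interval $I$. The polynomial expert for $(I,a)$ satisfies*
$$\mathbb E\sum_{x\in I}\ell\big(\lambda_x,u_x(N_x)\big)\le\sum_{x\in I}\ell\big(\lambda_x,g(x)\big)+O(L^3).$$

*Proof.* Lagrange interpolation at $\min\{|I|,L+1\}$ points of $I$ gives a vector $\theta^*$ with $g(x)=\langle\theta^*,\phi_x\rangle$ on $I$ and
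$$\|\theta^*\|_2\le4n(L+1)(2k)^L\le e^{L^2/2}.$$
Let $(\theta,A)$ and $(\theta^+,A^+)$ be the states before and after symbol $x$. For $\mu=N_x$, the objective in (5) has Hessian at least $A^+$ on its feasible set, which contains $\theta^*$. Hence
$$\ell\big(N_x,u_x(N_x)\big)-\ell\big(N_x,g(x)\big)\le\tfrac12\|\theta^*-\theta\|_A^2-\tfrac12\|\theta^*-\theta^+\|_{A^+}^2.$$
These terms sum to at most $1/2$.

Replacing the first argument $N_x$ by $\lambda_x$ changes the expectation of the left side by
$$\mathbb E\big[(N_x-\lambda_x)\log u_x(N_x)\big]=\mathbb E\Big[N_x\log\frac{u_x(N_x)}{u_x(N_x-1)}\Big].\tag{10}$$
The equality is the Poisson identity $\lambda\,\mathbb EF(N)=\mathbb E[N\,F(N-1)]$, applied conditionally on the earlier symbols.

Put $\sigma=\phi_x^\top A^{-1}\phi_x$. The value $u_x(\mu)$ minimizes
$$u-\mu\log u+\frac{(u-\langle\theta,\phi_x\rangle)^2}{2\sigma}$$
over $[a,2a]$. This function has second derivative at least $\mu/(4a^2)+1/\sigma$, and lowering $\mu$ by one changes its first derivative by at most $1/a$. Thus
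$$|u_x(\mu)-u_x(\mu-1)|\le\frac{1/a}{\mu/(4a^2)+1/\sigma}.$$
With $\rho=N_x\sigma/(4a^2)$, the quantity inside the right-hand expectation in (10) is at most
$$\frac{4\rho}{1+\rho}\le4\log(1+\rho)=4\log\frac{\det A^+}{\det A}.$$
This also telescopes. The matrix has dimension $L+1$, starts at $e^{-L^2}$ times the identity, and ends with expected trace at most $e^L$. By Jensen's inequality, the expected total is $O(L^3)$. ∎

### A.3. Completing the Proof

Normalization does not increase the divergence, so
$$nD(p\|\hat p^*(X))\le\sum_x\ell(\lambda_x,\hat u_x).$$
By Lemma 1, incompatible symbols contribute $O(L)$ to the expectation of the right side. Clipping a comparator adds at most $k\tau\le1$ on the compatible symbols. Both errors are absorbed, because the sums in (a) and (b) are at least $1$. For (b), this follows from $\Pr(N_1=\mu)\le1/\sqrt{\mu+1}$.

*Parts (a) and (b).* Fix $\mu\le\bar\mu$ and consider the compatible symbols of multiplicity $\mu$. By Lemma 1, the estimator's loss on them is at most $L^3\Phi_\mu$.

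Every interval is a disjoint union of at most $L$ dyadic intervals. So $[nf_\mu]_\mu$ is constant on each of at most $L\,\mathrm{pc}(f_\mu)$ dyadic intervals partitioning $[k]$. By Lemma 7, the excess loss over this function is at most $L^{23}\,\mathrm{pc}(f_\mu)$ on a single event that serves all rules. For a fixed rule, its expectation is at most $L^{23}\,\mathrm{pc}(f_\mu)/\sqrt{\mu+1}$.

Taking the smaller bound for each $\mu$ and summing proves (a) and (b).

A sample of fixed size $n$ is a Poisson sample conditioned on an event of probability at least $1/(e\sqrt n)$. The failure probability in (a) is then at most $e\sqrt n\,e^{-L/2}\le(nk)^{-8}$.

*Part (c).* Replace $nq$ by $g=n\min\{q,1\}+\tau$, which adds at most $k\tau$ to the loss. A polynomial of degree at most $L$ has at most $L$ monotone stretches, and $g$ ranges over $O(L)$ powers of two. So $[k]$ splits into $O(tL^3)$ dyadic intervals, on each of which $g$ is a polynomial of degree at most $L$ with values in some $[a,2a]$.

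Fix one such interval and its polynomial expert $e$. Apply (9) and Jensen's inequality for each $\mu\le\bar\mu$, sum over $\mu$, and use Lemma 6. On the compatible symbols of the interval, the estimator's expected loss exceeds that of the expert's clipped proposals by at most
$$\frac L{\eta_e}+\frac{(\bar\mu+1)\,k\,e^{-L/2}}\eta=O(L^{21}).$$
Lemma 1 removes the clipping, and Lemma 8 compares the expert with $g$. Summing over the intervals gives
$$n\,r_n(p,\hat p^*)\le nD(p\|q)+O(tL^{24}),$$
which proves (c). ∎
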